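# NP-completeness of the capacitated economic lot-sizing problem with stationary capacity, stationary costs and a single change of demand over a horizon given in binary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the capacitated economic lot-sizing problem (CLSP) in which the capacity, the set-up cost and the unit holding cost never change, and the demand is a step function whose rates and durations are written in binary. We prove that the problem is NP-complete with only two steps, whereas with one step it is solvable in polynomial time. Without capacities, it is NP-complete when the number of steps is part of the input.

**Keywords:** capacitated economic lot-sizing problem; high multiplicity; computational complexity

## 1 Introduction

In the capacitated economic lot-sizing problem (CLSP), a known demand for one product must be met over $T$ periods at minimum production and holding cost, with a limit on the output of each period. The problem is NP-hard when the capacities vary over time (Florian et al., 1980; Bitran and Yanasse, 1982). The uncapacitated case (Wagner and Whitin, 1958) and the case of stationary capacity are the standard tractable ones. For the latter, Florian and Klein (1971) solve the problem with concave costs in $O(T^4)$ time. This is reduced to $O(T^3)$ by van Hoesel and Wagelmans (1996) for linear holding costs, and to $O(T^3\alpha(T))$ by Papadopoulos (2026) for concave costs, where $\alpha$ is the inverse Ackermann function. Under non-speculative motives, Van Vyve (2007) obtains $O(T^2\log T)$ time for set-up plus linear costs. Piñeyro et al. (2013) treat concave non-speculative costs by means of the ascending sequences of Chung and Lin (1988), and note that at most one such sequence joins two given periods.

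All these algorithms visit every period. However, a forecast often consists of a few demand rates, each valid for many periods, and the input size is then logarithmic in $T$. Compact inputs have been studied for uncapacitated problems with cyclic data (Graves and Orlin, 1980) or constant data (Ganas and Papachristos, 2005), and for several products with sequencing costs (Grigoriev et al., 2021). One might expect a fixed number of demand rates to be easy, as is a fixed number of item types in bin packing (Goemans and Rothvoss, 2020).

Our main result is that a single change of demand already makes the CLSP NP-complete. This holds for the simplest non-speculative costs, a stationary set-up cost and a holding cost of one per unit. A hard instance therefore consists of six integers and a cost threshold. Unless P = NP, the dependence on $T$ of the algorithms above cannot be made polylogarithmic even on these instances. The number of changes is best possible, since constant demand can be handled in polynomial time. We also show that the Wagner–Whitin problem is NP-complete when the number of changes is unrestricted. We know of no earlier proof of either hardness result.

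The starting point is that, under constant demand, the inventories of an ascending sequence form an arithmetic progression modulo the capacity. Their sum depends on the continued fraction of the ratio of demand to capacity, and this continued fraction can carry an instance of PARTITION. NP-complete problems with a fixed number of integers go back to Manders and Adleman (1978), and Nguyen and Pak (2022) use continued fractions to prove hardness of short Presburger sentences.

Section 2 states the model. Section 3 solves the constant-demand case and proves membership in NP. Section 4 determines the cost of carrying inventory across a change of demand, and Section 5 derives the main result. Section 6 treats the uncapacitated problem, and Section 7 contains final remarks.

## 2 Notation and mathematical formulation

Let $D_t$, $x_t$ and $y_t$ be the demand, the production and the final inventory of period $t$, and let $\sigma_t$ indicate a set-up. With capacity $C$, set-up cost $K$ and unit holding cost $h$, the problem is

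$$\min \sum_{t=1}^{T}(K\sigma_t+hy_t) \tag{P}$$

subject to $y_0=0$ and, for $t=1,\dots,T$,

$$y_t=y_{t-1}+x_t-D_t,\qquad 0\le x_t\le C\sigma_t,\qquad y_t\ge0,\qquad \sigma_t\in\{0,1\}.$$

We denote the optimal cost by OPT. We write $a \bmod N$ for the residue in $\{0,\dots,N-1\}$, $\langle y\rangle$ for the distance from $y$ to the nearest integer, and $\|\cdot\|$ for the Euclidean norm and its operator norm.

**Definition 1.** An instance with *$s$ steps* is a list of non-negative integers $C,K,h,T_1,d_1,\dots,T_s,d_s$ written in binary, with $C$ and the $T_i$ positive. The demand is $d_1$ in the first $T_1$ periods, $d_2$ in the next $T_2$ periods, and so on. The decision problem asks whether $\mathrm{OPT}\le Z$ for a given rational $Z$.

Rational demands may be used as well, since multiplying the demands, $C$, $K$ and $Z$ by a common factor gives an equivalent instance.

The next property is the ascending structure of Chung and Lin (1988) and Piñeyro et al. (2013), specialized to (P).

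**Proposition 1.** *Every feasible instance has an optimal plan with $y_T=0$ in which, whenever $y_{t-1}>0$,*

$$x_t=C\ \text{ if } y_t+D_t\ge C,\qquad x_t=0\ \text{ otherwise.} \tag{1}$$

**Proof.** Take an optimal plan of least total inventory. Clearly $y_T=0$. Suppose $y_{t-1}>0$, and let $i$ be the last production period before $t$. The inventories $y_i,\dots,y_{t-1}$ are all at least $y_{t-1}$. If $0<x_t<C$, a small quantity can be moved from $i$ to $t$. If $x_t=0$ and $y_{t-1}\ge C$, the whole lot of $i$ can be moved to $t$. Either move lowers the inventory at no extra cost, so neither is possible, and (1) follows. ■

We also use the following theorem of Barvinok and Woods (2003). In fixed dimension, given a rational polytope, the number of distinct projections of its integer points onto a subset of the coordinates can be computed in polynomial time.

## 3 The optimal plans for constant demand

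In this section we show that evenly spaced set-ups are optimal for one step. The argument is in the spirit of the extremal sequences of Hajek (1985), and its decomposition by residues is familiar from Pochet and Wolsey (1994).

**Proposition 2.** *Instances with one step can be solved in polynomial time.*

**Proof.** We may assume that the demand $d$ satisfies $0<d\le C$. Consider a plan with $y_T=0$ and $m$ set-ups, so that $Td/C\le m\le T$. Repeat it periodically, and let $Y_t$ be the number of set-ups up to period $t$. Then

$$y_t\ \ge\ \eta_t:=\max_{0\le k<T}\{kd-C(Y_{t+k}-Y_t)\}.$$

Every integer $\eta$ equals $\sum_{r=0}^{C-1}\lfloor(\eta+r)/C\rfloor$. Put $g_{rk}=\lfloor(kd+r)/C\rfloor$. Since $\sum_{t=1}^T(Y_{t+k}-Y_t)=km$, we obtain

$$\sum_{t=1}^T\eta_t=\sum_{r=0}^{C-1}\sum_{t=1}^T\max_k\{g_{rk}-Y_{t+k}+Y_t\}\ \ge\ \sum_{r=0}^{C-1}\max_k\{Tg_{rk}-km\}=:H(m). \tag{2}$$

Now take $Y_t=\lceil tm/T\rceil$. Then $g_{rk}-Y_{t+k}=\lfloor (g_{rk}-km/T)-tm/T\rfloor$. For each $r$, one value of $k$ maximizes this expression for all $t$, so (2) holds with equality.

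These set-ups give a feasible plan. Because $Td\le Cm$, we have $\eta_0=\eta_T=0$, and the maximum defining $\eta_t$ may be taken over all $k\ge0$. Hence $\eta_{t-1}=\max\{0,\eta_t+d-C\sigma_t\}$ with $\sigma_t=Y_t-Y_{t-1}$. The quantities $x_t=\min\{\eta_t+d,C\sigma_t\}$ therefore yield the inventories $\eta_t$.

It follows that $\mathrm{OPT}=\min_m\{Km+hH(m)\}$. The function $H$ is convex, so binary search finds the best $m$, which specifies the plan. Finally, $H(m)$ is the number of integer pairs $(t,i)$ with $1\le t\le T$ for which there are integers $k,Y,Y'$ satisfying

$$0\le k<T,\quad 0\le TY-tm<T,\quad 0\le TY'-(t+k)m<T,\quad 1\le i\le kd-C(Y'-Y).$$

It can thus be evaluated by the theorem of Barvinok and Woods. ■

**Proposition 3.** *For any number of steps, the decision problem belongs to NP.*

**Proof.** Split the plan of Proposition 1 into subplans at the periods with zero final inventory. The certificate lists the endpoints of the at most $s-1$ subplans that meet more than one step. The rest of the horizon consists of at most $s$ one-step instances, which are priced by Proposition 2.

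A listed subplan is recovered backwards from (1). Its first lot is given by the balance equation and is checked against $C$. Within a step with $d\ge C$, the inventories form an arithmetic progression. Within a step with $d<C$, going backwards, they fall by $C-d$ per period while they are at least $C$, and then follow $y\mapsto(y+d)\bmod C$.

A sum $\sum_{0\le k<L}((y+kd)\bmod C)$ counts the pairs $(k,i)$ with $0\le k<L$ and $1\le i\le y+kd-jC<C$ for some integer $j$. It is therefore computable in polynomial time. The number of full lots follows from the balance equation. Hence the cost of the plan can be verified in polynomial time. ■

## 4 The cost of inventory at a change of demand

Throughout this section $h=1$, the integers $0<d<C$ are coprime, and

$$K=\frac{C(C-1)}2,\qquad \gamma=\frac{(C-1)(d+1)}2 .$$

Let $b\in\{1,\dots,C-1\}$ satisfy $bd\equiv-1\pmod C$. Let $W$ be the continuous function on the real line with $W(0)=0$ and slope $jb\bmod C$ on $[j-1,j]$, for every integer $j$.

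**Proposition 4.** *Every plan for $T_1$ periods of demand $d$ that ends with inventory $y\ge0$ costs at least $\gamma T_1+W(y)$. If $T_1\ge C^2$ and $y\le C-1$, this bound is attained.*

**Proof.** The function $W$ is non-decreasing, vanishes on $[-1,0]$, and satisfies $W(y+C)=W(y)+K$. Thus $\Delta(y)=W(y+d)-W(y)$ has period $C$. Its slope on $[j-1,j]$ is

$$((jb-1)\bmod C)-(jb\bmod C),$$

which equals $-1$ for $j=1,\dots,C-1$ and equals $C-1$ for $j=C$. The mean of $\Delta$ over a period is therefore $\Delta(0)-(C-1)/2$. This mean is also $d$ times the mean slope of $W$, that is, $d(C-1)/2$. Hence $\Delta(0)=\gamma$, and

$$y+\Delta(y)\ge\gamma\quad\text{for } y\ge0,\quad\text{with equality for } y\le C-1. \tag{3}$$

Every plan satisfies $y_{t-1}\ge y_t+d-C\sigma_t$, so $W(y_{t-1})\ge W(y_t+d)-K\sigma_t$. Together with (3), this gives

$$K\sigma_t+y_t\ \ge\ \gamma+W(y_t)-W(y_{t-1}). \tag{4}$$

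Summing over $t$ proves the lower bound.

To attain it, we build a plan backwards. Given $y_t\in[0,C-1]$, at least one of the following choices is available:

1. If $y_t+d\le C-1$, make no set-up.
2. If $y_t+d\ge C-1$, make a set-up and produce $\min\{y_t+d,C\}$.

Both keep $y_{t-1}$ in $[0,C-1]$. Both give equality in (4), the second because $W$ vanishes on $[-1,0]$.

If choice 1 is used whenever available, then $\lceil y_{t-1}\rceil=(\lceil y_t\rceil+d)\bmod C$. Starting from $y$, the inventory therefore reaches zero in fewer than $C$ periods. From zero, it returns to zero after $C$ periods. It can also return after $b$ periods, because in the last of them $y_t+d=C-1$ and choice 2 is available.

When zero is first reached, more than $C^2-C\ge bC$ periods remain. Since $b$ and $C$ are coprime, this number is a non-negative integer combination of them. The plan can thus be completed with $y_0=0$. ■

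We now add a second step, whose effect is to restrict the useful values of $y$ to the multiples of its demand.

**Definition 2.** For coprime integers $0<a<N$, let $\Phi$ be the continuous function with $\Phi(0)=0$ and slope

$$\frac1N\Big((ja\bmod N)-\frac{N-1}{2}\Big)$$

on $[j-1,j]$, for every integer $j$. For a positive integer $Q$, put $\delta=N/Q$ and $\varphi^*=\min_{k\in\mathbb Z}\Phi(k\delta)$.

The function $\Phi$ has period $N$, so $k\mapsto\Phi(k\delta)$ has period $Q$. Also $\varphi^*\le\Phi(0)=0$.

**Proposition 5.** *Let $100\le N\le Q\le1.01N$, and let $C\ge100N$ satisfy $aC\equiv-1\pmod N$. Consider the instance with capacity $C$ and*

$$h=1,\quad K=C(C-1)/2,\quad (T_1,d_1)=(C^2,\,C-N),\quad (T_2,d_2)=(C-1,\,\delta).$$

*A rational $Z_0$ can be computed in polynomial time such that*

$$Z_0+C\varphi^*\ \le\ \mathrm{OPT}\ \le\ Z_0+C\varphi^*+3N^2 . \tag{5}$$

**Proof.** The demand $d=C-N$ is coprime to $C$, and $b=(aC+1)/N$. For $0\le j<C$ we have

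$$jb\bmod C=\frac{C\,(ja\bmod N)+j}{N},$$

because the right-hand side equals $jb-C\lfloor ja/N\rfloor$ and lies in $[0,C)$. Moreover, $\int_0^y\lceil z\rceil\,dz$ exceeds $y(y+1)/2$ by an amount in $[0,1/8]$. Hence, for $0\le y\le C-1$,

$$0\ \le\ W(y)-C\Phi(y)-\frac{C(N-1)y+y(y+1)}{2N}\ \le\ 1. \tag{6}$$

Define the quadratic polynomials

$$I(k)=\frac\delta2\big[k(k-1)+(T_2-k)(T_2-k-1)\big],\qquad R(k)=I(k)+\frac{C(N-1)k\delta+k\delta(k\delta+1)}{2N}.$$

Since $0.99\le\delta\le1$, the leading coefficient of $R$ lies in $[0.99,2]$. Its real minimizer $k^*$ satisfies

$$\Big(2+\frac\delta N\Big)k^*=\frac C2-1+\frac{C-1}{2N},$$

so $0.24C\le k^*\le0.26C$. We set $Z_0=\gamma T_1+K+R(k^*)$.

For the lower bound, we apply Proposition 4 to the first step and distinguish three cases for the second.

- *One set-up.* Suppose it is in period $k+1$ of the step. Then $y_{T_1}\ge k\delta$, and the holding cost of the step is at least $I(k)$. Since $W$ is non-decreasing, (6) shows that the total cost is at least $\gamma T_1+K+R(k)+C\Phi(k\delta)\ge Z_0+C\varphi^*$.
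- *No set-up.* The same argument gives a cost of at least $\gamma T_1+R(T_2)+C\varphi^*$. This suffices, because $R(T_2)-R(k^*)\ge0.99\,(0.73C)^2>K$.
- *Two or more set-ups.* The cost is at least $\gamma T_1+2K$. This suffices, because $R(k^*)\le R(0)\le K$ and $\varphi^*\le0$.

For the upper bound, periodicity gives an integer $k$ with $\Phi(k\delta)=\varphi^*$ and $|k-k^*|\le Q/2\le N$. Then $0<k<T_2$. Use the plan of Proposition 4 with $y=k\delta$, and produce $(T_2-k)\delta\le C$ in period $k+1$ of the second step. The cost is $\gamma T_1+W(k\delta)+K+I(k)$. By (6), this is at most $Z_0+C\varphi^*+2N^2+1$. ■

## 5 The complexity of the CLSP with two steps

By Proposition 5, with $C$ large, it remains to show that $\varphi^*$ is hard to compute to high precision. We first express $\Phi$ at the integers as the minimum of a quadratic form.

Let $n\ge1$, and let $B_0,\dots,B_n\ge2$ be integers. Let $M$ be the symmetric tridiagonal matrix with diagonal $B_0,\dots,B_n$ and entries $-1$ next to the diagonal. We write $e_0,\dots,e_n$ for the unit vectors. The matrix is positive definite, since

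$$q^{\top}Mq=\sum_{j=0}^n(B_j-2)q_j^2+q_0^2+q_n^2+\sum_{j=0}^{n-1}(q_j-q_{j+1})^2. \tag{7}$$

Define two sequences by

$$u_{-1}=0,\ u_0=1,\ u_{j+1}=B_ju_j-u_{j-1};\qquad v_{n+1}=0,\ v_n=1,\ v_{j-1}=B_jv_j-v_{j+1}.$$

The $u_j$ increase strictly, the $v_j$ decrease strictly, and consecutive $v_j$ are coprime. The quantity $u_{j+1}v_j-u_jv_{j+1}$ does not depend on $j$, so $v_{-1}=u_{n+1}$. We take $N=v_{-1}$ and $a=v_0$, and we write $u=(u_0,\dots,u_n)$ and $v=(v_0,\dots,v_n)$.

The recurrences give $Mu=Ne_n$, $Mv=Ne_0$ and $(M^{-1})_{jk}=u_jv_k/N$ for $j\le k$. They also give $v_j\equiv au_j\pmod N$, and hence $u_jv_k\equiv u_kv_j\pmod N$. For integer vectors $p$ and $q$ it follows that

$$p^{\top}M^{-1}q\equiv\frac{(u\cdot p)(v\cdot q)}{N}\pmod 1. \tag{8}$$

Finally, let $\mu_j=(B_j-2)/2$, and put

$$E(p)=\tfrac12(p-\mu)^{\top}M^{-1}(p-\mu),\qquad \Psi(i)=\min\{E(p):\ p\in\mathbb Z^{n+1},\ u\cdot p\equiv i \ (\mathrm{mod}\ N)\}.$$

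The following identity is known, in other notation, from the computation of invariants of lens spaces (Ozsváth and Szabó, 2003; Némethi, 2005). We give a direct proof.

**Proposition 6.** *For every integer $i$, $\ \Phi(i)=\Psi(i)-E(0)$.*

**Proof.** By (7), for integer vectors $p$ and $q$,

$$E(p+Mq)-E(p)=q\cdot p+\sum_j\mu_j(q_j^2-q_j)+\frac12\Big[q_0^2+q_n^2+\sum_{j<n}(q_j-q_{j+1})^2\Big]. \tag{9}$$

By (8), an integer vector whose product with $u$ is divisible by $N$ has the form $Mq$ with $q$ integer. By (9), $E(Mq)\ge E(0)$. Thus $\Psi(0)=E(0)$.

Fix $i$. Among the finitely many vectors attaining $\Psi(i)$, choose $p$ with $v\cdot p$ largest. For $q=e_0+\dots+e_k$, replacing $p$ by $p+Mq$ preserves $u\cdot p$ modulo $N$ and raises $v\cdot p$ by $N$. It must therefore strictly increase $E$. By (9), the increase is $p_0+\dots+p_k+1$, so all partial sums of $p$ are non-negative. Consequently,

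$$v\cdot p=\sum_{k=0}^n(v_k-v_{k+1})(p_0+\dots+p_k)\ge0 .$$

Since $v\cdot p\equiv ia\pmod N$, we get $v\cdot p\ge ia\bmod N$.

The recurrence for $v$ gives $v\cdot\mu=(N-a-1)/2$. Using $M^{-1}e_0=v/N$ and $u_0=1$, we obtain

$$\Psi(i)-\Psi(i-1)\ \ge\ E(p)-E(p-e_0)=\frac1N\Big(v\cdot p-\frac{N-1}2\Big)\ \ge\ \Phi(i)-\Phi(i-1).$$

Both $\Psi$ and $\Phi$ have period $N$, so both ends sum to zero over $N$ consecutive values of $i$. Hence equality holds for every $i$. ■

**Theorem 1.** *The CLSP of Definition 1 is NP-complete with two steps, even when $h=1$ and $C>d_1>d_2>0$.*

**Proof.** Membership in NP is Proposition 3. We reduce from PARTITION, which is NP-complete (Karp, 1972). Given non-negative integers $w_1,\dots,w_n$ with sum $A\ge1$, it asks whether $\sum_j\pm w_j=0$ for some choice of signs. By appending an item we may assume $w_n=0$ and $n\ge2$. We also put $w_0=0$.

*Construction.* Set

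$$B=300nA,\qquad \varepsilon=\frac{3n}{B}=\frac1{100A},\qquad B_0=B,\qquad B_1=\dots=B_n=B+1 .$$

These values determine $M,u,v,a,N$ as above, with $B\le N\le(B+1)^{n+1}$. Define the integer vector $c=(B/A)w$, and let $Q=N+v\cdot c$.

The eigenvalues of $M$ lie in $[B-2,B+3]$, and $\|w\|\le A$. Therefore

$$\|BM^{-1}-\mathrm{Id}\|\le\frac3B,\qquad \Big\|M^{-1}c-\frac wA\Big\|\le\frac3B. \tag{10}$$

In particular, $Q/N-1=(M^{-1}c)_0$ lies in $[0,3/B]$, so $N\le Q\le1.01N$. We work with the rescaled function

$$F(y)=2B\big(\Phi(y)+E(0)\big)-\frac n4 .$$

It is linear between consecutive integers, and $F(i)=2B\Psi(i)-n/4$ by Proposition 6.

*Values at the integers.* Since $B$ is even, the vector $\xi=p-\mu$ ranges over $\mathbb Z\times(\mathbb Z+\frac12)^n$. Call $\xi$ a *sign vector* if $\xi_0=0$ and all its other entries are $\pm\frac12$. Sign vectors have $\|\xi\|^2=n/4$, and all other vectors have $\|\xi\|^2\ge n/4+1$.

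Call an integer $i$ *good* if $i\equiv u\cdot(\mu+\xi)\pmod N$ for some sign vector $\xi$. By (10), $2BE(p)$ lies between $(1-3/B)\|\xi\|^2$ and $(1+3/B)\|\xi\|^2$. Hence

$$\begin{aligned}&|F(i)|\le\varepsilon\ \text{ and }\ F(i\pm1)\le1+\varepsilon &&\text{if } i \text{ is good},\\ &F(i)\ge1-\varepsilon &&\text{if } i \text{ is not good.}\end{aligned} \tag{11}$$

The bound on $F(i\pm1)$ uses the vectors $\xi\pm e_0$.

Two consecutive integers cannot both be good. Otherwise $u_0+\sum_{j\ge1}\tau_ju_j$ would be divisible by $N$ for some $\tau_j\in\{0,\pm1\}$. But $u_{j+1}\ge3u_j$, so each $u_{j+1}$ exceeds $u_0+\dots+u_j$. Such a combination is therefore non-zero and smaller than $u_{n+1}=N$ in absolute value.

*Distance to the multiples of $\delta$.* Let $i$ be good, with sign vector $\xi$ and $p=\mu+\xi$. Write $\mathbf 1$ for the all-ones vector. We have $\mu=\frac12(M\mathbf 1-e_0-e_n)$, and $\mathbf 1\cdot c=B$ is even. By (8),

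$$\frac i\delta=\frac{iQ}{N}\equiv p^{\top}M^{-1}c\equiv\Big(\xi-\frac{e_0+e_n}2\Big)^{\!\top}M^{-1}c\pmod1 .$$

The vector in parentheses has norm at most $n$, and $w_0=w_n=0$. By (10), the last expression is within $\varepsilon$ of $\xi\cdot w/A$, which lies in $[-\frac12,\frac12]$. Thus

$$\Big|\,\langle i/\delta\rangle-\frac{|\xi\cdot w|}{A}\Big|\le\varepsilon. \tag{12}$$

The distance from $i$ to the nearest multiple of $\delta$ is $\delta\langle i/\delta\rangle$.

*The two cases.* Suppose a partition exists. Then $\xi\cdot w=0$ for some sign vector. By (12), the corresponding good integers are within $\varepsilon$ of a multiple of $\delta$. Linear interpolation in (11) gives $\min_kF(k\delta)\le2\varepsilon$.

Suppose no partition exists. Then $|\xi\cdot w|/A\ge1/(2A)=50\varepsilon$ for every sign vector. By (12), every multiple $k\delta$ is at distance at least $0.99\cdot49\varepsilon>48\varepsilon$ from every good integer. It lies between two consecutive integers, of which at most one is good. Linear interpolation in (11) gives $F(k\delta)\ge47\varepsilon$ for every $k$.

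*The lot-sizing instance.* Let $C$ be the least integer with $C\ge600ABN^2$ and $aC\equiv-1\pmod N$. Then $3N^2\le C\varepsilon/(2B)$. Take the instance of Proposition 5, with the threshold

$$Z=Z_0+C\Big(\frac{n/4+3\varepsilon}{2B}-E(0)\Big).$$

By (5), $\mathrm{OPT}\le Z$ if and only if a partition exists. All the numbers have $O(n\log(nA))$ bits and are computable in polynomial time. Multiplying the demands, $C$, $K$ and $Z$ by $Q$ makes the data of the instance integer. ■

The same reduction proves NP-hardness when any number of batches of size $C$ may be produced in a period, at cost $K$ each. Indeed, the lower bounds in Propositions 4 and 5 remain valid for non-negative integers $\sigma_t$.

## 6 The complexity of the uncapacitated problem with many steps

In this section the capacity is removed. The reduction passes through simultaneous Diophantine approximation, whose hardness was first shown by Lagarias (1985). We prove the version that we need. Auxiliary symbols are defined afresh.

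**Theorem 2.** *Without capacity limits, the problem of Definition 1 is NP-complete when the number of steps is part of the input, even for $h=1$.*

**Proof.** Membership in NP follows from Proposition 3, with $C$ exceeding the total demand.

*Quadratic forms.* We first reduce to lot-sizing the minimization of

$$\sum_{i=1}^m\big[\rho_iz_i(z_i-z_{i-1})+\lambda_iz_i\big],\qquad z_0=0,\quad z_i\in\{0,\dots,U\}, \tag{13}$$

for any rationals $\rho_i>0$ and $\lambda_i$. Let $S\ge2$ be an integer upper bound on $m$, $U$ and all of $\rho_i$, $1/\rho_i$, $|\lambda_i|$. Put $\Lambda=S^{20}$, $K=S^{30}$ and $t_i=1+i\Lambda$.

Block 0 is period 1, with demand 1. For $1\le i\le m$, block $i$ starts at period $t_i$. It consists of $U$ periods of demand $\rho_i$, followed by one period of demand

$$G_i=\rho_i(\Lambda-U)-\lambda_i\in[\Lambda/(2S),\,2S\Lambda].$$

The demand between blocks is zero. This gives $3m+1$ steps.

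Some optimal plan produces only in periods with positive demand and no incoming inventory (Wagner and Whitin, 1958). Producing once at the start of each block has holding cost at most $3S^3\Lambda<K$, so $\mathrm{OPT}<(m+2)K$. Leaving a block $i\ge1$ without production costs at least $\Lambda G_i>(m+2)K$. The optimal plan therefore has exactly one set-up per block, say in period $t_i+z_i$.

Its lots are $1+\rho_1z_1$ in block 0 and $\rho_i(U-z_i)+G_i+\rho_{i+1}z_{i+1}$ in block $i$, the last term being absent for $i=m$. Substituting them in the holding cost $\sum_tt(D_t-x_t)$ gives (13) plus an explicit constant. Conversely, every choice of the $z_i$ gives such a plan.

*Sums of squares.* Let $r_2,\dots,r_{m-1}>\frac12$ and $r_m=\frac12$. Put $\kappa_2=1$ and $\kappa_{i+1}=\kappa_i(2r_i-1)/r_{i+1}^2$. For any rationals $\tau_i$, the function

$$J=\sum_{i=2}^m\kappa_i(z_i-r_iz_{i-1}-\tau_i)^2$$

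has the form (13) up to a constant, with $\rho_1=r_2^2$ and $\rho_i=2\kappa_ir_i$ for $i\ge2$. It remains to encode PARTITION in $J$.

*Encoding.* Let $w_1,\dots,w_n$ have sum $A\ge1$, with $n\ge2$, and let $L$ be a large integer. Below, $o(1)$ denotes a quantity bounded in absolute value by a fixed polynomial in $n$ and $A$, divided by $L$. A value of $L$ with polynomially many bits makes all these quantities as small as needed.

The numbers $P_j=1+(L+j)\,n!$, for $1\le j\le n$, are odd and pairwise coprime, and $P_j/P_1=1+o(1)$. Put

$$\alpha_j=\frac1{P_j}\ \ (j\ge1),\qquad \alpha_0=\sum_{j=1}^nw_j\alpha_j,\qquad V(q)=\sum_{j=0}^n\big\langle(q-\tfrac12)\alpha_j\big\rangle^2 .$$

For an integer $q$, let $\xi_j$ be a half-integer of least absolute value congruent to $q-\frac12$ modulo $P_j$. Then

$$V(q)=\sum_{j=1}^n\frac{\xi_j^2}{P_j^2}+\Big\langle\sum_{j=1}^n\frac{w_j\xi_j}{P_j}\Big\rangle^2 .$$

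By the Chinese remainder theorem, every $\xi\in\{\pm\frac12\}^n$ arises from an even $q$ with $0\le q<2P_1\cdots P_n$. If a partition exists, one such $q$ has $P_1^2V(q)\le n/4+o(1)$. If none exists, every integer $q$ has $P_1^2V(q)\ge n/4+1/4-o(1)$. This is because either some $|\xi_j|\ge\frac32$, or all $|\xi_j|=\frac12$ and $|\xi\cdot w|\ge\frac12$.

Take $m=2n+4$ and $U=4P_1\cdots P_n$. Choose the $r_i$ and $\tau_i$ so that the expressions squared in $J$ are, in order for $j=0,\dots,n$,

$$\theta_j=z_{2j+2}-(1+\alpha_j)z_{2j+1}+\frac{\alpha_j}2,\qquad \theta_j'=z_{2j+3}-\frac{z_{2j+2}+\alpha_j/2}{1+\alpha_j},$$

followed by $z_m-z_{m-1}/2$. Then $\kappa_i=1+o(1)$ for $i<m$, and

$$z_{2j+3}-z_{2j+1}=\theta_j'+\frac{\theta_j}{1+\alpha_j}.$$

If $J<1/10$, every $|\theta_j|$ and $|\theta'_j|$ is less than $\frac12$. All the odd-indexed variables then equal one integer $q$, so $\theta_j'=-\theta_j/(1+\alpha_j)$ and $J\ge(2-o(1))V(q)$.

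Conversely, take an even $q$ in the range above. Set the odd-indexed variables to $q$, set $z_m=q/2$, and choose each $z_{2j+2}$ to minimize $|\theta_j|$. These values lie in $\{0,\dots,U\}$ and give $J\le(2+o(1))V(q)$.

Hence $\min J\le(n/2+1/4)/P_1^2$ if and only if a partition exists. ■

## 7 Conclusions

For the CLSP with stationary capacity, set-up cost and unit holding cost, and with step durations written in binary, one step is polynomially solvable and two steps are NP-complete. Removing the capacity does not restore tractability if the number of steps is unrestricted.

These results concern exact optimization over exponentially long horizons, so they are consistent with the algorithms that are polynomial in $T$. They also leave room for good approximations. If no demand exceeds $C$, rule (1) keeps the inventory below $C$. One extra set-up, in the first idle period after a change, then makes it unnecessary to carry stock across that change. Solving the steps separately by Proposition 2 therefore loses at most $K$ per change. We have not determined the complexity of the uncapacitated problem with a fixed number of steps.
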